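# The Optimal Cost of Exact Forward Regression in Ultra-High Dimensional Linear Models with Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gram–Schmidt forward regression (GSFR) computes $K$ steps of the forward selection path from an $n\times p$ design in $O(npK)$ operations. We show that the optimal cost of obtaining the same path, with probability tending to one, is of order $np\log K/\log p$. The result is minimax over weakly sparse models with light tails, a smooth error density, and the covariance conditions of Ing and Lai, with the eigenvalue bound imposed at order $51K$. It requires $p\ge n$, $\log p=o(n/\log^8n)$, $K\to\infty$, $K\le p^{1/4}$ and $K=O(\sqrt{n/\log p})$. The lower bound is unconditional and applies to every randomized algorithm, even if only the entries read are counted. The matching procedure selects exactly the same variables in the same order, although it reads a vanishing fraction of the design when $\log p/\log K\to\infty$. Its analysis rests on a large deviation bound for near ties among forward regression scores. We also construct well-conditioned noiseless data on which the path solves triangle detection. This is conditional evidence that the speedup needs the regression errors.

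## 1 Introduction

Forward regression is among the simplest ways to screen variables in the linear model

$$
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}
$$

when $p$ is much larger than $n$. Wang (2009) proved its sure screening property. Ing and Lai (2011) and Ing (2020) analyzed the related orthogonal greedy algorithm.

Chen, Gao, Jiang and Tsay (2025), henceforth CGJT, put the emphasis on computation. Their GSFR uses recursive orthogonalization, as does the orthogonal least squares method of Chen, Billings and Luo (1989). It lowers the cost of $K$ steps from $O(npK^3)$, for repeated projections, to $O(npK)$. CGJT take $K$ of order $\sqrt{n/\log p}$ and choose the final model from the resulting path. We ask how much further the cost can be lowered without changing that path.

Several faster procedures are available if the output may change. Khanna et al. (2017) subsample the candidates and guarantee an approximate objective value. Lin, Foster and Ungar (2011) estimate the norms of orthogonalized predictors from a subsample of rows, within a streamwise search. Hazan and Koren (2012) obtain $\ell_1$-constrained predictors from few entries per observation.

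The closest exact method is that of Tiwari et al. (2022), who find a maximum inner product by adaptive sampling and apply this to matching pursuit. Their bound holds one step at a time and depends on the gaps between the scores. If the gaps are of the order $\sqrt{\log p/n}$ of the noise, that bound is of order $np$ per step, as for direct computation. On the side of lower bounds, Malloy and Nowak (2014) and Castro (2014) show that adaptive recovery of $s$ signals needs a sampling effort proportional to $\log s$. Their coordinates are sampled independently, whereas the columns in (1.1) are linked through the response.

We prove three results, all in the range of $(n,p,K)$ given in the abstract.

1. **A lower bound.** There are models with independent bounded predictors and smooth errors in which any algorithm must read a constant multiple of $np\log K/\log p$ entries to find the variables selected by GSFR.
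2. **A matching procedure.** The whole path can be computed exactly in $O(np\log K/\log p)$ operations, with probability tending to one. We use the moment, sparsity and covariance conditions of CGJT, with two additions: a smooth error density, and an eigenvalue bound at order $51K$ instead of $K$. No gap between scores and no minimum signal strength is assumed.
3. **A hard noiseless example.** Without errors, computing the path on well-conditioned fixed designs is at least as hard as detecting a triangle in a graph with parts of sizes about $K$, $n/4$ and $p$.

The main new ingredient is Lemma 6. It shows that the errors separate the best score from nearly all the others, simultaneously for every possible set of previously selected variables. Gaps created by random perturbations are a theme of smoothed analysis; see Beier and Vöcking (2006). Here the failure probability must be small enough for a union bound over $p^K$ sets.

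Section 2 describes the procedure, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

Let $X$ be the design matrix, with columns $X_1,\dots,X_p$, and write $Y=X\beta+\varepsilon$. As in the proofs of CGJT, there is no intercept, and random predictors have mean zero and variance one.

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=n^{-1}\sum_tu_tv_t$ and $\|u\|^2=\langle u,u\rangle$. The unnormalized Euclidean norm is $|\cdot|$, the $\ell_1$-norm is $\|\cdot\|_1$, and $\sharp(J)$ is the cardinality of $J$. Let $\Pi_J$ be the projection onto the span of $\{X_j:j\in J\}$, and let $X^\perp_{j;J}=X_j-\Pi_JX_j$. Throughout,

$$
\lambda=(\log p/n)^{1/2}.
$$

### 2.1 Gram–Schmidt Forward Regression

Fix $\rho_1\ge0$ and put $\tau=\rho_1\lambda$. The GSFR score of $j\notin J$ is

$$
S_{J,j}=\frac{|\langle Y-\Pi_JY,X_j\rangle|}{\|X^\perp_{j;J}\|+\tau}.
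$$

Starting from $\hat J_0=\emptyset$, GSFR adds the index $\hat j_{m+1}$ that maximizes $S_{\hat J_m,j}$, with ties going to the smallest index. Classical forward regression is the case $\rho_1=0$.

Let $r_m=Y-\Pi_{\hat J_m}Y$, and let $q_1,q_2,\dots$ be the orthonormalized selected columns. The score after $m$ steps is

$$
S_{m,j}=\frac{|U_{m,j}|}{D_{m,j}^{1/2}+\tau},\qquad
U_{m,j}=\langle r_m,X_j\rangle,\qquad
D_{m,j}=\|X_j\|^2-\sum_{l\le m}\langle q_l,X_j\rangle^2 .
$$

We charge one operation for reading an entry of $X$, for an arithmetic operation, square root or comparison, and for drawing a uniform random number.

### 2.2 An Example in Which All Scores Are Tied

Approximate scores alone need not determine the path.

**Example 1.** Let $x_j=(w+d_j)/\sqrt2$, where $w,d_1,\dots,d_p$ are independent standard normal variables, and let $\beta_j=1/p$ for all $j$. After any $m$ variables have been selected, every remaining predictor has covariance $(1+1/p)/\{2(m+1)\}$ with the population residual. All population scores are therefore equal, and sampling fluctuations decide the path.

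This model satisfies the sparsity and covariance conditions of CGJT. An exact procedure must resolve the fluctuations while the common level of the scores changes at every step.

### 2.3 Thinned Gram–Schmidt Updates

For $v\in\mathbb R^n$ and $h>0$, let $\pi_t=\min\{1,v_t^2/(nh^2)\}$. The thinned vector $\mathcal T_hv$ has independent coordinates, equal to $v_t/\pi_t$ with probability $\pi_t$ and to zero otherwise. For every $x\in\mathbb R^n$, direct calculation gives

$$
E\langle\mathcal T_hv,x\rangle=\langle v,x\rangle,\qquad
\operatorname{Var}\langle\mathcal T_hv,x\rangle\le h^2\|x\|^2,\qquad
E\,\sharp(\operatorname{supp}\mathcal T_hv)\le\frac{\|v\|^2}{h^2}. \tag{2.1}
$$

This is a form of the $\ell_2$ sampling used by Clarkson, Hazan and Woodruff (2012). Applying it to differences of iterates is an idea found in Carmon et al. (2019).

Let $\omega=\theta\lambda$, where $\theta\in(0,1]$ is a small constant. For $m\ge1$, let $m^-$ be the largest of $0,1,4,9,\dots$ that is strictly less than $m$. Define the tolerances

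$$
\omega_m=\begin{cases}\omega m^{-3/8},&m\text{ a perfect square},\\ \omega,&\text{otherwise},\end{cases}
\qquad\quad
\omega_m'=\min\{m\omega,\ \omega^{1/2}\}.
$$

Set $\tilde U_{0,j}=\langle\mathcal T_\omega Y,X_j\rangle$. Let $\tilde D_{0,j}$ be the average of $x_{tj}^2$ over $\lceil\omega^{-2}\rceil$ rows drawn uniformly with replacement. For $m\ge1$, put

$$
\tilde U_{m,j}=\tilde U_{m^-,j}+\langle\mathcal T_{\omega_m}(r_m-r_{m^-}),X_j\rangle,\qquad
\tilde D_{m,j}=\tilde D_{m-1,j}-\langle\mathcal T_{\omega'_m}q_m,X_j\rangle^2 . \tag{2.2}
$$

The row sample and the thinnings are mutually independent, and each is shared by all columns. The estimated score is $\tilde S_{m,j}=|\tilde U_{m,j}|/(\tilde D_{m,j}^{1/2}+\tau)$ if $\tilde D_{m,j}>0$, and zero otherwise. We call one realization of this construction a *copy*.

### 2.4 Implementation

The candidates are reduced in rounds, as in elimination methods for bandits (Even-Dar, Mannor and Mansour, 2006). Let $i^*$ be the first integer with $K^{2i^*}\ge K^2\log p$, and put

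$$
H=\Big\lceil\frac{p}{K^2\log p}\Big\rceil,\qquad H_i=\lceil pK^{-2i}\rceil\ \ (i<i^*),\qquad H_{i^*}=H .
$$

Let $R_i$ be the smallest odd integer that is at least $20\,i\log K$. *Thinned GSFR* proceeds as follows.

1. **Initialization.** Set $m=0$ and start $R_{i^*}$ independent copies.
2. **Elimination.** Begin with all unselected indices. In round $i=1,\dots,i^*$, compute for each surviving $j$ the median of $\tilde S_{m,j}$ over the first $R_i$ copies. Keep the $2H_i$ indices with the largest medians.
3. **Exact selection.** Compute $S_{m,j}$ exactly for the final survivors and select the best, with ties going to the smallest index.
4. **Orthogonalization.** Compute $q_{m+1}$ and $r_{m+1}$ exactly. In every copy, form and store the two new thinned vectors in (2.2).
5. **Iteration.** Increase $m$ by one, and return to step 2 if $m<K$.

In round 1, the quantities (2.2) are stored for all columns and updated from step to step. In later rounds, they are recomputed from the stored thinned vectors for the survivors only.

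## 3 Theoretical Properties

Limits are taken as $n\to\infty$. The positive constants $\kappa,s_0,s_1,I_0,B_0,\delta_0$ do not depend on $n$.

**Assumption 1.** We have $p\ge n$, $\log p=o(n/\log^8n)$, $K\to\infty$, and $K\le\min\{\kappa/\lambda,\ p^{1/4}\}$.

**Assumption 2.** The errors are i.i.d. and independent of $X$. Their law is fixed, has mean zero, and satisfies $E\exp(s_0|\varepsilon_t|)<\infty$. It has a positive, twice continuously differentiable density $f$ with $(\log f)''\ge-I_0$.

**Assumption 3.** The rows of $X$ are i.i.d., with $Ex_{tj}=0$, $Ex_{tj}^2=1$ and $E\exp(s_1x_{tj}^2)\le B_0$ for all $j$.

**Assumption 4.** The coefficients satisfy $\|\beta\|_1\le B_0$.

**Assumption 5.** Let $\Gamma(J)$ be the covariance matrix of the predictors in $J$, and let $g_j(J)$ be the vector of their covariances with the $j$th predictor. Then

$$
\min_{\sharp(J)\le51K}\lambda_{\min}(\Gamma(J))\ge\delta_0,\qquad
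\max_{\sharp(J)\le K,\ j\notin J}\|\Gamma^{-1}(J)g_j(J)\|_1\le B_0 .
$$

If $p\ge n^2$, the restriction $K\le p^{1/4}$ is eventually redundant, so every path length considered by CGJT is covered. The density condition holds for normal and logistic errors. It also holds after an independent variable is added to either, because mixtures of the log-convex functions $u\mapsto f(u-z)e^{I_0u^2/2}$ are log-convex. Assumptions 3 to 5 are those of CGJT for standardized predictors, apart from the factor 51.

We begin with the lower bound. The algorithm may know $Y$ and the family of models, may choose entries adaptively, and may compute without limit.

**Theorem 1.** *Let Assumption 1 hold. For all large $n$ there is a finite family of models, with independent predictors and satisfying Assumptions 2 to 5 with absolute constants, that has the following property. For every randomized algorithm, some model in the family satisfies*

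$$
P\Big(\text{the algorithm reads at most }\frac{np\log K}{8000\log p}\text{ entries of }X\text{ and returns }\hat J_K\Big)=o(1).
$$

*The term $o(1)$ does not depend on the algorithm.*

**Remark 1.** The algorithm is asked only for the unordered set of selected variables. The errors in the hard family are sums of a logistic and a uniform variable. We do not claim this lower bound for every error law.

The upper bound also holds for fixed designs. Let $\hat\Gamma(J)$ and $\hat g_j(J)$ be the sample versions of $\Gamma(J)$ and $g_j(J)$, with entries $\langle X_i,X_l\rangle$. Call $X$ *regular*, with constants $B$ and $\delta>0$, if:

- **(D1)** $\|X_j\|\le2$ and $n^{-1}\sum_t\min\{x_{tj}^4,\lambda^{-3/2}x_{tj}^2\}\le B$ for all $j$;
- **(D2)** $\lambda_{\min}(\hat\Gamma(J))\ge\delta$ whenever $\sharp(J)\le51K$;
- **(D3)** $\|\hat\Gamma^{-1}(J)\hat g_j(J)\|_1\le B$ whenever $\sharp(J)\le K$ and $j\notin J$.

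**Theorem 2.** *Suppose either that Assumptions 1 to 5 hold, or that Assumptions 1, 2 and 4 hold and $X$ is nonrandom and regular with fixed constants. For every sufficiently small fixed $\theta$, there is a constant $C$ such that, with probability tending to one, thinned GSFR returns exactly $(\hat j_1,\dots,\hat j_K)$ and uses at most*

$$
C\,\frac{np\log K}{\log p}
$$

*operations. The admissible values of $\theta$ depend only on the error law and the constants in the assumptions.*

**Remark 2.** Theorems 1 and 2 determine the minimax cost up to a constant factor. The bound $O(npK)$ can be improved by a factor of order $K\log p/\log K$, and by no more. The entire path costs at most a constant multiple of one marginal screening pass, and it costs $o(np)$ when $\log p/\log K\to\infty$. The residuals and the scores of the selected variables are exact. Hence the fitted models, and the model size chosen by the ratio rule of CGJT, are unchanged.

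The last theorem shows what can happen on regular designs when the errors are absent.

**Theorem 3.** *Let Assumption 1 hold, with $n$ a power of two. From any tripartite graph with parts of sizes $K-1$, $n/4$ and $p-2K+2$, one can construct in $O(np)$ operations a random matrix $X$ and a response $Y=X\beta$, with $\|\beta\|_1=4$, such that:*

*(a) with probability tending to one, $X$ is regular with constants depending only on $\kappa$;*

*(b) for all large $n$, the index $\hat j_K$ identifies a vertex of the third part that lies in the largest number of triangles.*

**Remark 3.** Take $p=n^2$ and $K=\lfloor1/\lambda\rfloor$. Suppose that an algorithm computes the path on all noiseless regular inputs with $\|\beta\|_1\le4$ in $O(npK^{1-c})$ operations, where $0<c\le1$.

Given a graph with $v$ vertices, choose $p\asymp v$ and take three copies of the vertex set. Split the first copy into groups of size $K-1$ and the second into groups of size $n/4$, padding with isolated vertices. Apply Theorem 3 to each of the $O(v^2/(nK))$ pairs of groups, and check each returned vertex directly. This detects a triangle in $O(v^3K^{-c})=v^{3-c/4+o(1)}$ operations.

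It is a standard conjecture that no combinatorial algorithm, informally one that avoids fast matrix multiplication, achieves such a bound; see Vassilevska Williams and Williams (2018). Under this conjecture, such algorithms cannot save a power of $K$ on noiseless data. The reduction gives no comparable bound for algorithms that use fast matrix multiplication.

## 4 Conclusion

Under Assumptions 1 to 5, the minimax cost of computing the GSFR path with probability tending to one is of order $np\log K/\log p$. Of order $\lambda^{-2}$ entries of a column are needed to resolve its score at the noise level, and the factor $\log K$ is the price of missing none of the selected variables. The $K$ sequential Gram–Schmidt updates add only a constant factor.

Our constants are large, and we make no claim about running times at moderate sample sizes. The optimal cost for normal errors alone, and for paths longer than those allowed by Assumption 1, remains open.

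---

# Supplementary Material

Throughout, $n$ is sufficiently large; in particular, $\tau\le1$. The letter $C$ denotes constants that may change from line to line. They do not depend on $\theta$.

## A Proof of Theorem 1

### A.1 Supporting lemmas

Let $s=\lfloor K^{1/2}\rfloor$, and let $b$ be the integer power of two in $[10\lambda,20\lambda)$. Then $s\lambda\le\kappa K^{-1/2}\to0$.

For each set $N$ of $s$ indices, let $P_N$ be the following model. The entries of $X$ are independent uniform signs, and $\beta_j=b\,1\{j\in N\}$. Each error is the sum of a standard logistic variable and an independent uniform variable on $[-1,1]$. Assumptions 2 to 5 hold with absolute constants, with $I_0=1/2$. The error variance is $(\pi^2+1)/3<4$.

**Lemma 1.** *Uniformly in $N$, we have $P_N(\hat J_s=N)\to1$.*

*Proof.* By the law of large numbers and Hoeffding's inequality, with probability tending to one,

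$$
\|\varepsilon\|\le2,\qquad\max_{i\ne j}|\langle X_i,X_j\rangle|\le3\lambda,\qquad\max_j|\langle\varepsilon,X_j\rangle|\le4\lambda .
$$

On this event, let $J\subsetneq N$ and $j\notin J$. We have $\lambda_{\min}(\hat\Gamma(J))\ge1-3s\lambda\ge1/2$. Hence $\|\Pi_JX_j\|^2\le18s\lambda^2$ and $\|\Pi_J\varepsilon\|^2\le32s\lambda^2$. It follows that

$$
\begin{aligned}
\langle Y-\Pi_JY,X_j\rangle
&=b\sum_{i\in N\setminus J}\{\langle X_i,X_j\rangle-\langle\Pi_JX_i,\Pi_JX_j\rangle\}+\langle\varepsilon,X_j\rangle-\langle\Pi_J\varepsilon,\Pi_JX_j\rangle\\
&=b\,1\{j\in N\}+\langle\varepsilon,X_j\rangle+O(s\lambda^2).
\end{aligned}
$$

The denominators of the scores are uniformly $1+o(1)$. Thus the scores in $N\setminus J$ are at least $(6-o(1))\lambda$, and those outside $N$ are at most $(4+o(1))\lambda$. Induction on the steps proves the lemma. ∎

**Lemma 2.** *Suppose that an algorithm returns a set $\tilde J$ with at most $p/2$ elements. Let $F_N$ be the event that $N\subset\tilde J$ and at most $p\log s/(8b^2)$ entries are read. Then the average of $P_N(F_N)$ over $N$ is at most $4s^{-1/4}$.*

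*Proof.* A uniform variable on $[-1,1]$ can be written as $\sum_{k\ge1}2^{-k}\xi^{(k)}$ with independent uniform signs. Since $b$ is a power of two, we can write

$$
\varepsilon_t=b\xi_t+e_t,
$$

where $\xi_t$ is a uniform sign independent of $e_t$. The density $g$ of $e_t$ is a mixture of shifted logistic densities. It therefore satisfies $g(u+z)\le e^{|z|}g(u)$.

For a set $T$ of $s+1$ indices, let $Q_T$ be the auxiliary model $y_t=b\sum_{i\in T}x_{ti}+e_t$, with the same design distribution. Fix $j\notin N$ and put $T=N\cup\{j\}$. The response and the columns other than $X_j$ have the same joint law under $P_N$ and $Q_T$, because $x_{tj}$ takes the place of $\xi_t$.

Condition on these data and on the algorithm's random numbers. Under $P_N$, the entries of $X_j$ are independent uniform signs. Under $Q_T$, they are independent signs with probabilities $(1\pm\alpha_t)/2$, where

$$
\frac{1+\alpha_t}{1-\alpha_t}=\frac{g(u_t-b)}{g(u_t+b)}\in[e^{-2b},e^{2b}],\qquad u_t=y_t-b\sum_{i\in N}x_{ti}.
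$$

Hence $|\alpha_t|\le\tanh b$.

Let $d=\lfloor\log s/(2b^2)\rfloor$, and halt the algorithm if it requests a $(d+1)$th distinct entry of $X_j$. Conditionally, the halted algorithm is a binary decision tree of depth at most $d$. At each node,

$$
\sum_{\pm}\frac{(1/2)^2}{(1\pm\alpha_t)/2}=\frac1{1-\alpha_t^2}\le\cosh^2b\le e^{b^2}.
$$

By induction on the depth, the sum over leaves of $P_N(\text{leaf})^2/Q_T(\text{leaf})$ is at most $e^{db^2}\le s^{1/2}$.

Let $E_{N,j}$ be the event that at most $d$ entries of $X_j$ are read, $N\subset\tilde J$, and $j\notin\tilde J$. It is determined by the halted run. We apply the Cauchy–Schwarz inequality over the leaves and remove the conditioning by Jensen's inequality. This gives

$$
P_N(E_{N,j})^2\le s^{1/2}Q_{N\cup\{j\}}(E_{N,j}). \tag{S.1}
$$

For fixed $T$, the events $E_{T\setminus\{j\},j}$, $j\in T$, are disjoint, since the $j$th implies $T\setminus\tilde J=\{j\}$. The average of the right side of (S.1) over all pairs $(N,j)$ is therefore at most $s^{1/2}/(s+1)$. Consequently, the average of $P_N(E_{N,j})$ is at most $s^{-1/4}$.

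On $F_N$, at most $p/4$ columns have more than $d$ entries read, and at least $p/2$ indices lie outside $\tilde J\supset N$. Thus $E_{N,j}$ occurs for at least $p/4$ indices $j\notin N$, and

$$
P_N(F_N)\le\frac4p\sum_{j\notin N}P_N(E_{N,j}).
$$

Averaging over $N$ proves the lemma. ∎

### A.2 Proof

We may assume that the algorithm always returns $K\le p/2$ indices. Since $b<20\lambda$ and $\log s\ge0.4\log K$,

$$
\frac{p\log s}{8b^2}\ge\frac{np\log K}{8000\log p}.
$$

The event in Theorem 1 is therefore contained in $F_N\cup\{\hat J_s\ne N\}$. By Lemmas 1 and 2, its probability is at most $4s^{-1/4}+o(1)$ for some $N$. ∎

## B Proof of Theorem 2

### B.1 Supporting lemmas

We use the following consequence of the theorem on sparse vectors for bounded rows in Rudelson and Zhou (2013, Section 4). A vector is $m$-sparse if it has at most $m$ nonzero entries.

**Lemma 3 (Rudelson and Zhou).** *There are absolute constants $c_1,C_1>0$ with the following property. Let the rows of an $n\times p$ matrix $Z$ be independent copies of a vector $z$ with $\max_j|z_j|\le M$. Suppose that $E(z'u)^2\ge\rho|u|^2$ for all $m$-sparse $u$, where $\rho>0$. Put $\Lambda=C_1M^2m\log p/\rho$. If $n\ge\Lambda\log^3\Lambda$, then, with probability at least $1-2\exp\{-c_1\rho n/(M^2m)\}$, every $m$-sparse $u$ satisfies $\|Zu\|^2\ge\rho|u|^2/2$.*

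**Lemma 4.** *Under Assumptions 1, 3 and 5, the design is regular, with fixed constants, with probability tending to one.*

*Proof.* Bernstein's inequality and a union bound give, with probability tending to one,

$$
\max_{i,j}|\langle X_i,X_j\rangle-Ex_{ti}x_{tj}|\le C\lambda. \tag{S.2}
$$

In particular, $\|X_j\|\le2$ for all $j$.

Next let $W_t=\lambda^2\min\{x_{tj}^4,\lambda^{-3/2}x_{tj}^2\}$. Then

$$
Ee^{W_t}\le1+E\,W_te^{W_t}\le1+\lambda^2E\,x_{tj}^4e^{\lambda^{1/2}x_{tj}^2}\le1+C\lambda^2 .
$$

Hence $P\{\sum_tW_t>(C+2)n\lambda^2\}\le p^{-2}$. A union bound proves (D1).

For (D2), write $X=Z+V$, where $z_{tj}=x_{tj}1\{|x_{tj}|\le M\}$ and $M^2=(4/s_1)\log n$. Then

$$
E\exp(s_1v_{tj}^2/2)\le1+B_0e^{-s_1M^2/2}\le1+1/n .
$$

It follows that $Ev_{tj}^2\le C/n$ and $P(\|V_j\|^2>4\lambda^2/s_1)\le e\,p^{-2}$. Thus, with probability tending to one, both $\|Vu\|$ and $\{E(\sum_jv_{tj}u_j)^2\}^{1/2}$ are $O(K^{1/2}\lambda)=o(1)$, uniformly over $51K$-sparse unit vectors $u$.

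Lemma 3 now applies to $Z$ with $m=51K$ and $\rho=\delta_0/2$, because $\Lambda\log^3\Lambda=O(n\lambda\log^4n)=o(n)$. This gives (D2) with $\delta=\delta_0/5$.

For (D3), let $c=\Gamma^{-1}(J)g_j(J)$. By (S.2), each entry of $\hat g_j(J)-\hat\Gamma(J)c$ is at most $C(1+B_0)\lambda$ in absolute value. Therefore

$$
\|\hat\Gamma^{-1}(J)\hat g_j(J)-c\|_1\le C(1+B_0)K\lambda/\delta=O(1).\qquad∎
$$

In the remaining lemmas, $X$ is fixed and regular, and Assumptions 1, 2 and 4 hold. All probability bounds are uniform over such designs and coefficients. Put

$$
\nu_m=\max_j|\langle r_m,X_j\rangle|,\qquad a_m=\langle Y,q_m\rangle,
$$

so that $r_m=r_{m-1}-a_mq_m$.

**Lemma 5.** *With probability tending to one,*

$$
\|Y\|\le C,\qquad\nu_m\le\frac C{m+1},\qquad|a_{m+1}|\le\frac C{m+1}\qquad(0\le m<K). \tag{S.3}
$$

*Proof.* We first show that, with probability tending to one,

$$
\|\varepsilon\|\le C,\qquad\max_j|\langle\varepsilon,X_j\rangle|\le C\lambda . \tag{S.4}
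$$

The first bound is the law of large numbers. For the second, split each column according to whether $|x_{tj}|>\lambda^{-3/4}$.

By (D1), the large entries have absolute sum at most $nB\lambda^{9/4}$. Since $\max_t|\varepsilon_t|\le C\log n$ with probability tending to one, they contribute $o(\lambda)$.

For the other entries, $|\lambda x_{tj}|\le\lambda^{1/4}\to0$. Summing over these entries only, Assumption 2 gives $E\exp(\pm\lambda\sum_tx_{tj}\varepsilon_t)\le\exp(Cn\lambda^2)=p^C$. Markov's inequality and a union bound prove (S.4).

We now work on (S.4), which gives $\|Y\|\le2B_0+C$. The selection rule and the bounds $\delta\le D_{m,j}\le4$, for $j\notin\hat J_m$, imply

$$
\nu_m/3\le|a_{m+1}|\le\nu_m/\delta^{1/2}. \tag{S.5}
$$

By (D3), for every $v\in\mathbb R^n$ and $\sharp(J)\le K$,

$$
|\langle v,X_{j;J}^\perp\rangle|\le(1+B)\max_i|\langle v,X_i\rangle|. \tag{S.6}
$$

Let $e_m=\|r_m\|^2-\|\varepsilon\|^2$. We bound it from above by the usual greedy recursion, as in Barron et al. (2008). Since

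$$
\|r_m\|^2=\langle r_m,X\beta+\varepsilon\rangle\le B_0\nu_m+(\|r_m\|^2+\|\varepsilon\|^2)/2,
$$

we have $e_m\le6B_0|a_{m+1}|$. Also $e_{m+1}=e_m-a_{m+1}^2$. As long as $e_{m+1}>0$, these relations give $e_{m+1}^{-1}-e_m^{-1}\ge(6B_0)^{-2}$. Hence $e_m\le36B_0^2/m$ for $m\ge1$.

For a lower bound, write $\Pi=\Pi_{\hat J_m}$. By (S.4), (S.6) and (D2),

$$
e_m\ge2\langle X\beta-\Pi X\beta,\varepsilon\rangle-\|\Pi\varepsilon\|^2\ge-C\lambda-Cm\lambda^2\ge-C/K .
$$

For $m\ge2$ and $k=\lfloor m/2\rfloor$, it follows that $\sum_{k<i\le m}a_i^2=e_k-e_m\le C/m$. Thus $|a_i|\le C/m$ for some $i\le m$. Since $\langle r_m,X_j\rangle=\langle r_{i-1},X^\perp_{j;\hat J_m}\rangle$, (S.6) and (S.5) give

$$
\nu_m\le(1+B)\nu_{i-1}\le3(1+B)|a_i|\le C/m .
$$

For $m\le1$, use $\nu_m\le2\|Y\|$. The bound on $a_{m+1}$ follows from (S.5). ∎

The next lemma bounds the number of near ties. If many scores are nearly maximal, the response can be shifted slightly in very many directions. The shifted sets overlap little, and each retains enough probability that the original event must be rare.

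**Lemma 6.** *Let $\delta_1=\delta/9$ and $\eta=\delta_1\lambda/(25000\,I_0^{1/2})$. With probability at least $1-(2^{28}/p)^K$, every $J$ with $\sharp(J)<K$ satisfies*

$$
\sharp\{j\notin J:\ S_{J,j}\ge\max_{i\notin J}S_{J,i}-\eta\}<H. \tag{S.7}
$$

*Proof.* Fix $J$, and put $L=25K$ and $w_j=X_{j;J}^\perp/(\|X_{j;J}^\perp\|+\tau)$ for $j\notin J$. Then $S_{J,j}=|\langle Y,w_j\rangle|$ and $\|w_j\|\le1$. By (D1) and (D2),

$$
\Big\|\sum_jc_jw_j\Big\|^2\ge\delta_1|c|^2\qquad\text{for every }2L\text{-sparse }c. \tag{S.8}
$$

Let $W=\{\pm w_j:j\notin J\}$. We consider only subsets $T\subset W$ that contain no pair of opposite vectors, and write $\bar w_T$ for the average of $T$. Define

$$
A_T=\{y\in\mathbb R^n:\ \langle y,w\rangle\ge\max_{w'\in W}\langle y,w'\rangle-\eta\ \text{ for all }w\in T\}.
$$

Call a pair $(T,T_0)$ *short* if $\sharp(T)=L$, $\sharp(T_0)=K$ and $\|\bar w_T-\bar w_{T_0}\|^2\le4/K$. To each short pair attach the shift

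$$
v_{T,T_0}=h(\bar w_T-\bar w_{T_0}),\qquad h=\frac{\eta L^2}{K\delta_1}.
$$

These objects are nonrandom. The choice of $\eta$ gives

$$
I_0|v_{T,T_0}|^2\le\frac{4I_0nh^2}{K}=\frac{K\log p}{400}. \tag{S.9}
$$

*Step 1: many near ties give many short pairs.* If (S.7) fails for $J$, there is a set $\mathcal N\subset W$ of size $H$, without opposite pairs, such that $Y\in A_{\mathcal N}$. Draw $T$ and $T_0$ independently and uniformly among its subsets of sizes $L$ and $K$. As in Maurey's sampling argument,

$$
E\|\bar w_T-\bar w_{T_0}\|^2\le1/L+1/K\le2/K .
$$

At least half of these pairs are therefore short. Assumption 1 gives $H/L\ge p^{1/4}/(25\log p)\ge p^{1/5}$. Hence the number of short pairs with $Y\in A_T$ is at least

$$
\frac12\binom HL\binom HK\ge(H/L)^L\ge p^{5K}. \tag{S.10}
$$

*Step 2: the shifted sets overlap little.* Suppose that $y+v_{T,T_0}=y'+v_{T',T_0}$, where $y\in A_T$ and $y'\in A_{T'}$. By the definition of these sets,

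$$
\langle y,\bar w_T-\bar w_{T'}\rangle\ge-\eta,\qquad\langle y',\bar w_{T'}-\bar w_T\rangle\ge-\eta .
$$

Adding these inequalities and substituting $y-y'=-h(\bar w_T-\bar w_{T'})$ gives $h\|\bar w_T-\bar w_{T'}\|^2\le2\eta$. On the other hand, (S.8) gives

$$
\|\bar w_T-\bar w_{T'}\|^2\ge2\delta_1\,\sharp(T'\setminus T)/L^2 .
$$

Thus $\sharp(T'\setminus T)\le K$. Given $T$, there are at most $2^L(2p)^K$ such sets $T'$. There are at most $(2p)^K$ choices of $T_0$. Every point of $\mathbb R^n$ therefore belongs to $A_T+v_{T,T_0}$ for at most

$$
2^{27K}p^{2K} \tag{S.11}
$$

short pairs.

*Step 3: the shifts lose little probability.* Let $\psi=(\log f)'$. Assumption 2 gives

$$
f(u+z)\ge f(u)\exp\{z\psi(u)-I_0z^2/2\}. \tag{S.12}
$$

Integrating over $u$ shows that $E\exp\{z\psi(\varepsilon_t)\}\le\exp(I_0z^2/2)$ for every $z$.

Let $G$ be the set of $e\in\mathbb R^n$ such that $\sum_t\psi(e_t)v_t\ge-\frac12K\log p$ for the shift $v$ of every short pair. By (S.9), the sub-Gaussian tail bound and a union bound,

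$$
P(\varepsilon\notin G)\le(2p)^{26K}p^{-50K}.
$$

For $e\in G$, (S.9) and (S.12) give $\prod_tf(e_t)\le p^K\prod_tf(e_t+v_t)$. A change of variables then yields

$$
P(Y\in A_T,\ \varepsilon\in G)\le p^KP(Y\in A_T+v_{T,T_0}). \tag{S.13}
$$

*Step 4: summation.* Sum (S.13) over all short pairs, using (S.10) on the left and (S.11) on the right. We obtain

$$
p^{5K}P\{\text{(S.7) fails for }J,\ \varepsilon\in G\}\le2^{27K}p^{3K}.
$$

Hence (S.7) fails for $J$ with probability at most $2^{28K}p^{-2K}$. A union bound over the at most $p^K$ sets $J$ proves the lemma. ∎

**Lemma 7.** *Fix data satisfying (S.3), and construct one copy along the true GSFR path. If $\theta$ is a sufficiently small constant, then:*

*(a) for every $m<K$ and $j\notin\hat J_m$, we have $P(|\tilde S_{m,j}-S_{m,j}|\le\eta/2)\ge7/8$;*

*(b) with probability $1-O(\omega^2)$, the thinned vectors of the copy have at most $C\omega^{-2}$ nonzero entries in total.*

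*Proof.* (a) The recursion for $\tilde U_{m,j}$ passes through $m$ and the smaller squares. By (2.1), the estimate is unbiased, and

$$
\operatorname{Var}\tilde U_{m,j}\le4\omega^2\Big(2+\sum_{k\ge1}k^{-3/2}\Big)\le20\omega^2 .
$$

Splitting the entries at $x_{tj}^2=\lambda^{-3/2}$ and using (D1), we find

$$
E\big|\tilde D_{0,j}-\|X_j\|^2\big|\le B^{1/2}\omega+2B\lambda^{3/2}\le C\omega .
$$

Write $c_l=\langle q_l,X_j\rangle$ and $\langle\mathcal T_{\omega_l'}q_l,X_j\rangle=c_l+z_l$. The $z_l$ are independent, with mean zero and variance at most $4\omega_l'^2$. Bessel's inequality gives $\sum_lc_l^2\le4$. Therefore

$$
E\Big|\sum_{l\le m}(2c_lz_l+z_l^2)\Big|\le8\max_{l\le m}\omega_l'+4\sum_{l\le m}\omega_l'^2\le12m\omega .
$$

By Markov's inequality, with probability at least $7/8$,

$$
|\tilde U_{m,j}-U_{m,j}|\le C\omega,\qquad|\tilde D_{m,j}-D_{m,j}|\le C(m+1)\omega .
$$

Since $(m+1)\omega\le\kappa\theta$, we then have $\tilde D_{m,j}\ge\delta/2$ for small $\theta$. The mean value theorem and (S.3) give

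$$
|\tilde S_{m,j}-S_{m,j}|\le C\omega+C\nu_m(m+1)\omega\le C\theta\lambda .
$$

This is at most $\eta/2$ for small $\theta$.

(b) If $m^-=k^2$, then $m\le(k+1)^2$. Hence $m-m^-\le3m^{1/2}$ and $m^-+1\ge m/2$. Orthogonality and (S.3) give

$$
\|r_m-r_{m^-}\|^2=\sum_{m^-<l\le m}a_l^2\le Cm^{-3/2}.
$$

By (2.1), the expected total number of nonzero entries is at most

$$
\frac C{\omega^2}\Big(1+\sum_{m\ge1}m^{-3/2}+\sum_{k\ge1}k^{-3}k^{3/2}\Big)+\sum_{l\le K}\Big(\frac1{l^2\omega^2}+\frac1\omega\Big)\le\frac C{\omega^2},
$$

where we used $K\omega\le\kappa$. The total is a sum of independent Bernoulli variables, so Chebyshev's inequality proves (b). ∎

### B.2 Proof

By Lemma 4 and conditioning on $X$, it suffices to treat a fixed regular design. By Lemmas 5 and 6, we may also fix data satisfying (S.3) and (S.7).

Assign independent random numbers to all thinnings in advance, and construct every copy along the true GSFR path. The actual run uses these same copies until its first incorrect selection. It is therefore enough to show that, for these copies, $\hat j_{m+1}$ survives every round of every step.

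*Exactness.* Fix a step $m$ and a round $i$. Call $j\notin\hat J_m$ *inaccurate* if its median over the first $R_i$ copies differs from $S_{m,j}$ by more than $\eta/2$. This is defined whether or not $j$ survived the earlier rounds. By Lemma 7(a) and Hoeffding's inequality, each $j$ is inaccurate with probability at most

$$
\exp\{-2R_i(3/8)^2\}\le e^{-R_i/4}\le K^{-5i}.
$$

We have $H_i\ge pK^{-2i}$. By Markov's inequality, with probability at least $1-K^{-5i}-K^{-3i}$, the index $\hat j_{m+1}$ is accurate and fewer than $H_i$ indices are inaccurate.

On this event, an accurate index whose median is at least that of $\hat j_{m+1}$ has a score within $\eta$ of the maximum. By (S.7), there are fewer than $H\le H_i$ such indices. In total, fewer than $2H_i$ indices have a median at least that of $\hat j_{m+1}$, so it survives the round.

Summing over $i$ and $m$, the probability that a true selection is ever eliminated is $O(K^{-2})$. If none is eliminated, step 3 selects $\hat j_{m+1}$ for every $m$.

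*Cost.* There are $R_{i^*}=O(\log K+\log\log p)=O(\log n)$ copies, and $\omega^2\log n\to0$. Hence Lemma 7(b) holds for all copies with probability tending to one.

On that event, evaluating all the recursions (2.2) for one column and one copy takes $O(\omega^{-2}+K)=O(\omega^{-2})$ operations. Medians and order statistics are found in linear time. The costs over all $K$ steps are as follows.

- Round 1 costs $O(pR_1\omega^{-2})=O(p\,\omega^{-2}\log K)$.
- The later rounds cost $O\big(K\sum_{i=2}^{i^*}H_{i-1}R_i\,\omega^{-2}\big)=O(K^{-1}p\,\omega^{-2}\log K)$.
- One exact score costs $O(nK)$, so exact selection costs $O(HnK^2)=O(np/\log p)$.
- Orthogonalization and the construction of the copies cost $O\{nK^2+(nK+\omega^{-2})R_{i^*}\}$. This is $o(np/\log p)$, since $K\le p^{1/4}$ and $p\ge n$.

As $\omega^{-2}=\theta^{-2}n/\log p$, the total is $O(\theta^{-2}np\log K/\log p)$. ∎

## C Proof of Theorem 3

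The graph is encoded in a small perturbation, and the triangles appear in a third-order term. Musco et al. (2018) use this device for spectral sums.

*Construction.* Put $k=K-1$ and $\zeta=n^{-3}$. Index the first part of the graph by $l\le k$ and the third part by $j\le p-2k$. Let $c_{lj}\in\{0,1\}$ indicate whether $l$ and $j$ are adjacent.

Divide the rows into four blocks of size $n/4$, and identify each of blocks 3 and 4 with the second part of the graph. Define the following vectors in $\mathbb R^n$.

- The vectors $h_1,\dots,h_k,u_1,\dots,u_k$ are orthonormal and supported on block 1, with entries $\pm2$. They are obtained by repeating the entries of rows of a Sylvester–Hadamard matrix of order in $[2k,4k)$.
- The vector $w_j$ is supported on block 2, with independent uniform entries $\pm2$.
- The vector $\alpha_l$ is the indicator of the neighbors of $l$ in block 3.
- The vector $\gamma_j$ is the indicator of the neighbors of $j$ in block 3 and of its non-neighbors in block 4.

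Then $\|w_j\|=1$ and $\|\gamma_j\|^2=1/4$. The number of triangles through $j$ is

$$
t_j=n\sum_lc_{lj}\langle\alpha_l,\gamma_j\rangle .
$$

Let $\bar u=k^{-1}\sum_lu_l$. The $p$ columns of the design are

$$
u_l,\qquad A_l=h_l+\zeta\alpha_l,\qquad V_j=w_j+2\bar u+\zeta\Big(\gamma_j+\sum_lc_{lj}h_l\Big),
$$

and the response is $Y=3k^{-1}\sum_lA_l+\bar u$. Thus $\|\beta\|_1=4$. The $h_l$ are constant on $O(k)$ common groups of rows, so each column is formed in $O(n+k^2)=O(n)$ operations.

*Proof of (a).* The entries are bounded and the column norms are $1+o(1)$, so (D1) holds.

Apply Lemma 3 and Hoeffding's inequality to block 2. With probability tending to one, $\|\sum_jz_jw_j\|^2\ge|z|^2/2$ for all $51K$-sparse $z$, and $\max_{i\ne j}|\langle w_i,w_j\rangle|\le C\lambda$.

First set $\zeta=0$. For a $51K$-sparse coefficient vector $(z,d,e)$,

$$
\Big\|\sum_jz_jV_j+\sum_ld_lA_l+\sum_le_lu_l\Big\|^2\ge\frac{|z|^2}2+|d|^2+|e^*|^2,\qquad e_l^*=e_l+\frac2k\sum_jz_j .
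$$

Since $|e^*-e|\le2(51K/k)^{1/2}|z|\le15|z|$, the right side is at least an absolute positive constant times $|z|^2+|d|^2+|e|^2$. Restoring $\zeta$ moves each column by $O(k^{1/2}\zeta)$, so (D2) holds.

Every off-diagonal entry of the Gram matrix is $O(\lambda+1/k)=O(1/K)$. Hence $\|\hat\Gamma^{-1}(J)\hat g_j(J)\|_1\le\delta^{-1}K\cdot O(1/K)$ for $\sharp(J)\le K$. This is (D3).

*Proof of (b).* Let $\Sigma$ be the Gram matrix of $A_1,\dots,A_k$. Its eigenvalues lie in $[1,1+k\zeta^2]$.

Suppose that the selected columns form a proper subset of $\{A_1,\dots,A_k\}$. The projection of any unselected column onto their span has norm $O(k^{1/2}\zeta)$. The residual is within $O(\zeta)$ in norm of $\bar u+3k^{-1}\sum h_l$, where the sum runs over the unselected $l$. The scores of an unselected $A_l$, of $V_j$ and of $u_l$ are therefore, uniformly,

$$
\frac{3+o(1)}k,\qquad\frac{2+o(1)}k,\qquad\frac{1+o(1)}k .
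$$

Thus the first $k$ steps select $A_1,\dots,A_k$ in some order.

The residual is then exactly $\bar u$, because $\bar u$ is orthogonal to every $A_l$. Each $u_l$ has score $(1+o(1))/k$. Each $V_j$ has score

$$
\frac{2/k}{D_j^{1/2}+\tau},\qquad D_j=\|V_j\|^2-g_j'\Sigma^{-1}g_j,
$$

where $g_j$ has entries $\langle A_l,V_j\rangle=\zeta c_{lj}+\zeta^2\langle\alpha_l,\gamma_j\rangle$. Now

$$
\|V_j\|^2=1+\frac4k+\frac{\zeta^2}4+\zeta^2\sum_lc_{lj},\qquad
g_j'\Sigma^{-1}g_j=\zeta^2\sum_lc_{lj}+\frac{2\zeta^3t_j}n+O(k^2\zeta^4).
$$

Since $k^2=O(n)$ and $\zeta=n^{-3}$, we obtain, uniformly in $j$,

$$
D_j=1+\frac4k+\frac{\zeta^2}4-2n^{-10}\{t_j+o(1)\}.
$$

Step $K$ therefore selects a column $V_j$ that minimizes $D_j$. The $t_j$ are integers, so this column maximizes $t_j$. ∎
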